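# The Complexity of Strong Stationarity in Low Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unconstrained minimization of the minimum of a finite, arbitrarily large, family of functions on $\mathbb R^n$ with $L$-Lipschitz gradients. The goal is a point at which every function within $\delta\varepsilon^2/L$ of the minimum has gradient norm at most $\varepsilon$. Let $T=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial optimality gap. For $\delta\le 1/(4n)$ and $T\ge1$, Coordinate Search finds such a point with $O(n^2T)$ function values.

We prove that every deterministic algorithm needs $n^{2-o(1)}T$ oracle calls, even if each call reveals completely all the functions within $o(\delta)\varepsilon^2/L$ of the minimum. This holds when $1/\delta$ is polynomially bounded in $n$ and $T$ lies between an absolute constant and $e^{\sqrt n}$. In contrast, for $\delta\le 1/120$ and $T\ge 4$, a randomized gradient method needs only $O(Te^{120n\delta})$ calls, and exponential dependence on $n\delta$ is unavoidable.

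## 1 Introduction

A Low Order-Value function has the form

$$f(x)=\min\{f_i(x),\ i\in I\},$$

where $I$ is finite and the *pieces* $f_i:\mathbb R^n\to\mathbb R$ are smooth. In applications of Low Order-Value Optimization (LOVO), $I$ is far too large to be scanned. One evaluates $f$ with a routine, such as sorting or Dynamic Programming, that delivers a minimizing piece.

At a local minimizer, the gradients of all the minimizing pieces vanish. This is *strong stationarity*. A method that follows one minimizing piece only ensures that one of these gradients vanishes. Andreani, Martínez, Martínez and Yano [1] obtained the strong condition by examining all the nearly minimizing pieces. Pang, Razaviyayn and Alvarado [17] did the same for differences of convex functions, and Niu [16] gave a rate for a randomized method that also uses this set.

Martínez [13, Section 6.1] showed that the enumeration can be avoided: a form of Coordinate Search reaches strong stationarity in the limit from function values alone. Other methods without enumeration use positive spanning sets [2], random directions [2, 8] or random perturbations [7].

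We ask how much the strong condition costs, and whether derivatives make it possible to improve on Coordinate Search. Let $T$ and $\delta$ be as in the abstract, and measure differences of values in units of $\varepsilon^2/L$. Our results are the following.

1. **Coordinate Search is optimal among deterministic methods, up to a factor $n^{o(1)}$.** Fix $a>1$, and let $n^{-a}\le\delta\le1/(4n)$ and $T_0\le T\le e^{\sqrt n}$, where $T_0$ is an absolute constant. Coordinate Search uses $O(n^2T)$ values. Every deterministic method needs $n^{2-o(1)}T$ calls, even with exact derivatives of all orders (Theorems 4.1 and 7.1).
2. **Partial enumeration does not help.** The same lower bound holds if each call lists all the pieces within $o(\delta)$ of the minimum. If it lists those within $\delta$, then $4T+1$ calls suffice.
3. **Randomization removes the factor $n^2$.** For $\delta\le1/120$ and $T\ge4$, $O(Te^{120n\delta})$ gradient calls suffice, and a number exponential in $n\delta$ is necessary (Theorems 4.2 and 5.1). For fixed $T$, the randomized cost is therefore bounded independently of $n$ exactly when $\delta=O(1/n)$. It is polynomial exactly when $\delta=O(\log n/n)$.

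For smooth functions, the bound $O(n^2T)$ for direct search is due to Vicente [18]. Its factor $n^2$ cannot be improved by choosing another positive spanning set [6], although finite differences need only $O(nT)$ values. With gradients, the smooth complexity is $\Theta(T)$ in high dimension [4].

Kerger [10] proved a nearly quadratic lower bound for convex minimization from function values only. Deterministic lower bounds with derivatives are known for Goldstein stationarity of general Lipschitz functions [5, 9]. They do not apply here, since for LOVO functions that condition costs $O(T)$ deterministic gradient calls.

Sections 2 and 3 describe the problem and relate it to local minimality. The upper bounds are in Section 4 and the randomized lower bound is in Section 5. Section 6 contains the main construction, from which Section 7 derives the deterministic lower bound. Section 8 lists what remains open.

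## 2 Definitions and examples

We assume that the gradient of each piece is $L$-Lipschitz in the Euclidean norm and that $f(0)-\inf f\le\Delta$. Replacing $f_i(x)$ by $(L/\varepsilon^2)f_i(\varepsilon x/L)$, we may suppose that $L=\varepsilon=1$ and $\Delta=T$. We do so throughout, and denote this class of problems by $\mathcal F(n,T)$. Thus,

$$f(y)\le f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac12\|y-x\|^2. \tag{1}$$

For $\delta\ge0$, let $C_\delta(x)=\{i\in I\mid f_i(x)\le f(x)+\delta\}$. The pieces in $C_0(x)$ are *active*. We call $x$ *$\delta$-stationary* if

$$\|\nabla f_i(x)\|\le1\quad\text{for all } i\in C_\delta(x).$$

An algorithm knows $n,T,\delta$ and learns about $f$ through one of three oracles.

- The *value oracle* returns $f(x)$.
- The *gradient oracle* also returns the gradient $g(x)$ of an active piece, selected by an arbitrary measurable rule.
- The *listing oracle with tolerance* $\omega\ge0$ returns the set $\{f_i\mid i\in C_\omega(x)\}$, each member being given as a function on all of $\mathbb R^n$.

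Each oracle can simulate the preceding ones. Only calls are counted.

### 2.1 Examples

1. **Trimmed fitting.** The sum of the $p$ smallest among several smooth errors is a minimum over all sets of $p$ observations [1].
2. **Clustering and alignment.** Here the pieces are indexed by assignments of points to centers, or by alignments of proteins [13].
3. **Differences of functions.** A smooth function minus a polyhedral convex function is a LOVO function. Strong stationarity is then the directional stationarity of [17].

## 3 Optimality conditions

A positive $\delta$ makes stationarity stable. Indeed, $x$ is $\delta$-stationary if and only if it remains $0$-stationary whenever the pieces are lowered by constants in $[0,\delta]$. The condition is also necessary for approximate local minimality.

**Theorem 3.1** *Let $0<r\le1/2$. If $f(y)\ge f(x)-r/4$ whenever $\|y-x\|\le r$, then $x$ is $(r/2)$-stationary.*

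*Proof.* Let $i\in C_{r/2}(x)$. Applying (1) to a step of length $r$ against $\nabla f_i(x)$, we get $r\|\nabla f_i(x)\|\le r/4+r/2+r^2/2\le r$. □

Our lower bounds therefore also apply to approximate local minimization, a task that does not depend on the representation of $f$.

## 4 Basic algorithms

By (1), the step from $x$ to $x-g(x)$ decreases $f$ by at least $\|g(x)\|^2/2$. So $2T+1$ gradient calls yield a point at which one active piece has gradient norm at most 1.

Suppose now that $\delta\le1/4$ and that all of $C_\delta(x)$ is listed. If a listed piece has gradient norm greater than 1, the step $-\nabla f_i(x)$ decreases $f$ by at least $1/4$. Hence $4T+1$ calls yield a $\delta$-stationary point.

The next two algorithms need no list.

**Algorithm 4.1** (Coordinate Search)

Set $h=n^{-1/2}$ and $x=0$.

**Step 1.** Evaluate $f$ at the points $x\pm he^j$, $j=1,\dots,n$.

**Step 2.** If one of the values is less than $f(x)-h^2/4$, move to that point and return to Step 1. Otherwise, return $x$.

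**Theorem 4.1** *Algorithm 4.1 uses at most $2n(4nT+1)+1$ values. Its output is $\delta$-stationary for all $\delta\le1/(4n)$. If $n\ge2$, the output also satisfies $f(y)\ge f(x)-\|y-x\|$ for $\|y-x\|\le1/n$.*

*Proof.* We adapt the smooth argument of [18]. There are at most $4nT$ moves. At termination, put $G_i=f_i(x)-f(x)$. By (1), $h|\partial_jf_i(x)|\le G_i+3h^2/4$ for all $i$ and $j$. Therefore,

$$\|\nabla f_i(x)\|\le 3/4+nG_i,$$

which proves stationarity. For $r=\|y-x\|\le1/n$, we obtain

$$f_i(y)\ge f(x)+G_i-(3/4+nG_i)r-r^2/2\ge f(x)-r.\qquad\square$$

The second algorithm takes gradient steps from randomly perturbed points, as in [7]. We write $\mathbb B(x,r)$ for a closed ball.

**Algorithm 4.2**

Assume that $0<\delta\le1/120$. Set $r=1/40$, $r'=r+3\delta$ and $x^0=0$, and choose a positive integer $N$.

**Step 1.** For $k=0,\dots,N-1$, draw $y^k$ uniformly in $\mathbb B(x^k,r')$. Let $x^{k+1}$ be whichever of $x^k-g(x^k)$ and $y^k-g(y^k)$ has the lower value.

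**Step 2.** Draw $k$ uniformly in $\{0,\dots,N-1\}$ and return a uniform point of $\mathbb B(x^k,r)$.

Its analysis uses Minty's observation [14] that the identity plus a monotone map does not decrease distances.

**Lemma 4.1** *Given $x$, let $U$ be the set of points of $\mathbb B(x,r)$ that are not $\delta$-stationary. Let $S=\{y\in\mathbb B(x,r')\mid\|g(y)\|>1/3\}$. Then $\operatorname{vol}U\le2\operatorname{vol}S$.*

*Proof.* Translate so that $x=0$. The function $\varphi=\|\cdot\|^2/2-f$ is the maximum of the convex functions $\|\cdot\|^2/2-f_i$. Their tangents are affine minorants of $\varphi$. Since $r'\le1/20$, at each $y\in\mathbb B(0,r')\setminus S$ the subgradient $y-g(y)$ of $\varphi$ has norm less than $1/2$.

Let $y\in U\setminus S$. One tangent at $y$ has value $\varphi(y)$ and slope of norm less than $1/2$. Another has value at least $\varphi(y)-\delta$ and slope of norm greater than $0.9$. A convex combination of the two has slope of norm $0.9$.

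Among all the affine minorants of $\varphi$ with slope of norm $0.9$, choose one that is highest at $y$. Call its slope $\xi(y)$ and put $y'=y+3\delta\xi(y)$. Then $y'\in\mathbb B(0,r')$ and

$$\varphi(y')\ge\varphi(y)-\delta+2.43\,\delta>\varphi(y)+\tfrac12\|y'-y\|.$$

Hence every subgradient of $\varphi$ at $y'$ has norm greater than $1/2$, so $y'\in S$.

The map $\xi$ is monotone, because it selects subgradients of the maximum of these minorants. So $y\mapsto y'$ does not decrease distances. Thus $U\setminus S$ is a 1-Lipschitz image of a subset of $S$, and its volume is at most $\operatorname{vol}S$. □

**Theorem 4.2** *For $0<\delta\le1/120$, Algorithm 4.2 uses $3N+1$ gradient calls. The probability that its output is not $\delta$-stationary is at most $54\,T(1+120\delta)^n/N$.*

*Proof.* The values $f(x^k)$ do not increase. Suppose that $\|g(y^k)\|>1/3$. If also $\|g(x^k)\|>1/3$, iteration $k$ decreases $f$ by at least $1/18$. Otherwise, (1) gives $f(y^k)\le f(x^k)+1/60+1/800$, and the step from $y^k$ produces a net decrease greater than $1/27$.

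Hence $\|g(y^k)\|>1/3$ for at most $27T$ indices. By Lemma 4.1, the failure probability is at most

$$\frac2N\Big(\frac{r'}r\Big)^n\sum_k\Pr\big(\|g(y^k)\|>1/3\big)\le\frac{54T}{N}(1+120\delta)^n.\qquad\square$$

**Remark.** For $\delta=O(1/n)$ the cost is $O(T)$. By [4], this order is optimal for the gradient oracle when $n$ is large relative to $T$, even with a single piece.

## 5 Large tolerances

The exponential factor in Theorem 4.2 is necessary, apart from the constant in the exponent.

**Theorem 5.1** *Let $T\ge4$ and $0<\delta\le1$. Suppose that a randomized algorithm makes at most $N$ calls to a listing oracle with tolerance at most $\delta/2$. If it returns a $\delta$-stationary point with probability at least $1/2$ on every problem in $\mathcal F(n,T)$, then $N+1\ge(1+\delta/9)^{n/2}/7$.*

*Proof.* Take the piece $F(x)=\|x\|^2/4$ together with the pieces

$$F_z(x)=F(x)+\|x-z\|^2/4-4,$$

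where $z$ runs over a homogeneous Poisson process in $\mathbb B(0,7)$. Almost surely this defines a problem in $\mathcal F(n,T)$.

Put $r_1=\sqrt{16+2\delta}$, $r_2=\sqrt{16+4\delta}$ and $V=(r_2/r_1)^n\ge(1+\delta/9)^{n/2}$. Choose the intensity so that a ball of radius $r_2$ inside $\mathbb B(0,7)$ contains three points on average.

Fix the random choices of the algorithm, run it on $F$ alone, and let $x$ be its output. With probability at least $1-3(N+1)/V$, no $z$ lies within $r_1$ of a query or of $x$. In that event the run on the full problem is identical, and $F$ is active at $x$.

If $\|x\|>2$, the run then fails. If $\|x\|\le2$, it fails whenever some $z$ lies within $r_2$ of $x$. Indeed, such a piece is within $\delta$ of $f(x)$, and $\|\nabla F_z(x)\|\ge\|x-z\|/2-1>1$. So the average probability of success is at most $e^{-3}+3(N+1)/V$, and the result follows. □

## 6 A game with affine functions

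We now prepare a resisting oracle in the sense of [15]. Its pieces will be paraboloids minus affine functions, and this section deals with the affine parts.

Let $d=n+1$. We identify $X=(\xi,c)\in\mathbb R^d$ with the function $X(u)=\langle\xi,u\rangle+c$. Adding a number to $X$, or to a set of such functions, changes only $c$.

Fix $a\ge1$ and $\eta\in(0,1)$, and let $n^{-a}\le\delta\le1$. From now on $n$ is sufficiently large, and implied constants depend only on $a$ and $\eta$. Define

$$m=\lceil n^{1-\eta/3}\rceil,\quad\rho=\lceil n^{\eta/6}\rceil,\quad B=\lceil6(a+3)/\eta\rceil,\quad\tau=\frac{\delta}{B+3},$$

$$\beta=10^{-6},\quad\mu=\frac\beta{2m^2},\quad K^2=\frac{128e^4}{\beta}\log\frac1\mu,$$

$$\tau_i=\tau\rho^{B-i},\quad\sigma_i=\frac{50K^{B-i}}{\sqrt d}\qquad(0\le i\le B).$$

Note that $\tau_0\ge n^2$ and $\sigma_0^2=O((\log n)^B/n)$.

Let $\Omega\subseteq\{\|\xi\|\le\sqrt n,\ |c|\le1\}$ be closed, convex and symmetric, with probability at least $1/2$ under the Gaussian distribution $\mathcal N(0,\sigma_0^2I)$. Put $\Omega^-=\bigcup_{t\ge0}(\Omega-t)$.

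The game has $m$ rounds. In each round a *builder* announces finitely many affine functions, beginning with the zero function in the first round. An opponent then supplies at most $m$ *data* $(y,b)$. They must satisfy $\|y\|\le n$ and $b\ge\ell(y)$ for every $\ell$ announced so far.

**Theorem 6.1** *The builder can ensure the following for every announced function $\ell=(g,c)$.*

*(a) We have $\ell\in\Omega^-$, $\|g\|\le1$, and $\ell(y)\le b-\tau$ for all data of earlier rounds.*

*(b) At the end of the game there is a random function $Y=(g+\zeta,c')\in\Omega^-$ such that $\mathbb E\,e^{\langle v,\zeta\rangle}\le e^{1250\|v\|^2/d}$ for all $v$. Moreover, for each $u\in\mathbb R^n$, with probability at least $1/4$,*

$$4\le\|\zeta\|\le500,\qquad Y(u)>\ell(u)-\delta,\qquad Y(y)\le b-\tau\ \text{ for all data.}\tag{2}$$

The builder will keep probability densities on the affine functions compatible with the data. It can accommodate a datum by flattening a density in the corresponding direction, but this is affordable for fewer than $n$ data. If it has already announced the means of the extreme caps of that density, a datum removes almost no mass. We combine these two devices at $B$ scales so as to accommodate $m^2$ data.

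### 6.1 Log-concave densities

For a positive definite matrix $A$, a density $p$ is *$A$-log-concave* if $p(X)e^{X^TAX/2}$ is log-concave. A *restriction of cost at most $\kappa$* replaces $p$ by $wp/\int wp$, where $w$ is log-concave, $0\le w\le1$ and $\int wp\ge e^{-\kappa}$. Restrictions preserve $A$-log-concavity and do not enlarge supports. Their costs add.

We use three standard facts.

- Under a log-concave density, every halfspace containing the mean has mass at least $1/e$ (Grünbaum's inequality, see [12]).
- A real log-concave variable $Z$ satisfies $(\mathbb E|Z|^k)^{1/k}\le2k\,\mathbb E|Z|$ for positive integers $k$ [12].
- An $A$-log-concave density has covariance at most $A^{-1}$ [3].

Let $p$ be $A$-log-concave with mean $\ell$. Applying the last fact to the exponential tilts of $p$ gives

$$\mathbb E\,e^{\langle v,X-\ell\rangle}\le e^{v^TA^{-1}v/2}.\tag{3}$$

If a restriction of cost at most $\kappa$ moves the mean by $\gamma$, Jensen's inequality and (3) with $v=A\gamma$ give

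$$\gamma^TA\gamma\le2\kappa.\tag{4}$$

Finally, $p(X)\le(\sup p)\,e^{-(X-X^*)^TA(X-X^*)/2}$, where $X^*$ is the mode. Integration gives

$$\sup p\ge(2\pi)^{-d/2}(\det A)^{1/2}.\tag{5}$$

**Lemma 6.1** *Let $p$ be log-concave with mean $\ell$ and covariance $\Sigma$. If $\gamma^T\Sigma^{-1}\gamma\le1/64$, some restriction of cost at most 1 has mean $\ell+\gamma$.*

*Proof.* Assume that $\gamma\ne0$. For $s\in[1/2,1]$, consider the zonoid region [11]

$$D_s=\Big\{s^{-1}\!\int(X-\ell)\,wp\ \Big|\ w\text{ measurable},\ 0\le w\le1,\ \int wp=s\Big\}.$$

It is compact and convex. Its support function $h_s(v)$ is continuous in $(s,v)$. For $v\ne0$, it is attained only when $w$ is, $p$-almost everywhere, the indicator of a halfspace.

Put $Z=\langle v,X-\ell\rangle$ and let $z$ be its median. Then

$$h_{1/2}(v)=\mathbb E|Z-z|\ge\tfrac12\mathbb E|Z|\ge\tfrac18(v^T\Sigma v)^{1/2}\ge\langle v,\gamma\rangle.$$

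So $\gamma\in D_{1/2}$, whereas $D_1=\{0\}$. Take the largest $s$ with $\gamma\in D_s$. By continuity, $\langle v,\gamma\rangle=h_s(v)$ for some $v\neq0$. Hence a halfspace of mass $s$ has conditional mean $\ell+\gamma$. □

**Lemma 6.2** *Let $p$ be $A$-log-concave.*

*(i) If $0\le w\le1$ is log-concave and $\int wp\ge1-\beta$, restriction by $w$ can be followed by a restriction that restores the mean. The total cost is at most 1.*

*(ii) For every $v$, some restriction with the same mean as $p$ is $(A+vv^T)$-log-concave. Its cost is at most 1 if $\operatorname{Var}\langle v,X\rangle\le\beta$, and is $O(1+\log(1+v^TA^{-1}v))$ in general.*

*Proof.* (i) Let $Z$ be any affine function of $X$ with mean 0 and variance 1. By the Cauchy–Schwarz inequality and the moment bound, $|\int Zwp|\le\sqrt\beta$ and $\int Z^2wp\ge1-64\sqrt\beta$. After restriction, $Z$ therefore has variance at least $0.9$ and mean of modulus at most $0.002$. The proof of Lemma 6.1 restores the mean while keeping at least half of the remaining mass, and $(1-\beta)/2>1/e$.

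(ii) If the variance is at most $\beta$, apply (i) with $w=e^{-\langle v,X-\ell\rangle^2/2}$. In general, apply this case repeatedly to multiples $v'$ of $v$ such that $v'^TA^{-1}v'=\beta$ for the current matrix, taking a smaller multiple at the last step. Each full step multiplies $1/(v^TA^{-1}v)$ by $1+\beta$. The whole update multiplies it by the initial value of $1+v^TA^{-1}v$. □

### 6.2 Towers

A *cloud of level $i$* is a pair $(p,A)$, where $A\succeq\sigma_i^{-2}I$ and $p$ is $A$-log-concave. It carries a *charge* $\chi$ such that

$$\sup p\le e^{\chi}(2\pi\sigma_i^2)^{-d/2}.\tag{6}$$

A restriction adds the stated bound on its cost to $\chi$. A translation leaves $\chi$ unchanged. *Contraction* shrinks the distribution towards its mean by the factor $K$. It produces a cloud of level $i+1$ with matrix $K^2A$ and the same charge.

Let $\Pi$ be the convex set of functions $X$ such that $X(y)\le b-\tau$ for all data received so far. For $t\ge0$, let $d_i(t)\in(0,\tau_i]$ be the distance from $t$ to the next larger multiple of $\tau_i$.

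A *tower of depth $j\le B$* consists of clouds $(p_i,A_i)$ of levels $i=0,\dots,j$ with a common mean $\ell$, and a *clock* $t\in[0,\tau_0)$ that is a multiple of $\tau_j$. We require:

- **(T1)** $A_{i+1}\succeq K^2A_i$ for $i<j$.
- **(T2)** $\operatorname{Cov}(p_i)\succeq\beta e^{-4}A_i^{-1}$ for $i\le j$.
- **(T3)** For some $\bar t\ge t$, all the supports lie in $\Omega-\bar t$.
- **(T4)** $\ell\in\Pi$, $\operatorname{supp}p_j\subseteq\Pi+\tau$, and $\operatorname{supp}p_i\subseteq\Pi+d_i(t)$ for $i\le j$.

**Regularization.** We enforce (T2) by treating the levels in increasing order. If (T2) fails at level $i$, there is a vector $v$ with $v^TA_i^{-1}v=e^4$ and $\operatorname{Var}_{p_i}\langle v,X\rangle\le\beta$. Using Lemma 6.2(ii), add $vv^T$ to $A_i$ and add $K^{2(i'-i)}vv^T$ to each $A_{i'}$ with $i'>i$.

Such a step costs 1 at level $i$ and, by (T1), $O(1)$ at each later level. It preserves the mean, (T1), (T3) and (T4). Lemma 6.3 will show that the process terminates.

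The *initial tower* has depth 0 and clock 0. It is obtained by restricting $\mathcal N(0,\sigma_0^2I)$ to $\Omega$, with $A_0=\sigma_0^{-2}I$, and regularizing. Its mean is zero.

**Moves.** Let $i\le j$ satisfy $t'=t+d_i(t)<\tau_0$, and let $H$ be a halfspace with $p_i(H)=\mu$. A *move* produces a new tower as follows.

1. Discard the levels beyond $i$ and restrict $p_i$ to $H$. Its mean becomes $\ell+\gamma$.
2. Move the means of the levels before $i$ to $\ell+\gamma$, using Lemma 6.1.
3. Lower all the clouds by $d_i(t)$ and set the clock to $t'$.
4. Let $j'$ be the least index such that $t'$ is a multiple of $\tau_{j'}$. Discard the levels beyond $j'$ and regularize.

Step 2 is possible because, for $i'<i$, (T1), (T2) and (4) give

$$\gamma^T\operatorname{Cov}(p_{i'})^{-1}\gamma\le\frac{e^4}{\beta K^2}\,\gamma^TA_i\gamma\le\frac1{64}.$$

Let us check (T4). For $i'<j'$ we have $d_{i'}(t')=d_{i'}(t)-d_i(t)$, so the required inclusion persists. Also $d_{j'}(t)=d_i(t)$. Thus the last cloud is now supported in $\Pi$, and its mean belongs to $\Pi$. The other conditions are clear.

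A move never increases the depth. A move that keeps the depth $j$ advances the clock by $\tau_j$ without reaching a multiple of $\tau_{j-1}$. Therefore, *at most $B\rho$ moves can be made in succession*.

For each tower and admissible level $i$, we select finitely many halfspaces $H$, with conditional means $\ell_H$. We require that, for every $v\ne0$, one of them satisfies

$$p_i\{\langle v,X\rangle\ge\langle v,\ell_H\rangle\}<2\mu.\tag{7}$$

For a given $v$, the halfspace of mass $\mu$ on which $\langle v,X\rangle$ is largest satisfies (7). The inequality persists for nearby $v$, so compactness of the unit sphere gives a finite selection. Only selected moves will be used.

**The strategy.** In round $r$, the builder announces the means of a finite family $\mathcal S_r$ of towers that is closed under selected moves. The family $\mathcal S_1$ consists of the initial tower, which admits no move.

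Every tower of $\mathcal S_r$ and every datum $(y,b)$ of round $r$ or later satisfy

$$p_i\{X(y)>b+d_i(t)\}<2\mu\qquad(i\le j).\tag{8}$$

Indeed, if $t+d_i(t)<\tau_0$, the functions $\ell_H-d_i(t)$ have been announced. Then $\ell_H(y)\le b+d_i(t)$, and (7) applies with $v=(y,1)$. If $t+d_i(t)=\tau_0$, then (T3) gives $X(y)\le n^{3/2}+1-t\le d_i(t)$ on the support, while $b\ge0$.

**Repairs.** After round $r$, each tower of $\mathcal S_r$ is *repaired* as follows.

1. Restrict each $p_i$ to the set where $X(y)\le b+d_i(t)$ for all the new data, and restore its mean. By (8) and Lemma 6.2(i), this costs at most 1.
2. If $j<B$, create a cloud of level $j+1$ by contracting a copy of the cloud of level $j$. For each new datum, add $vv^T$ to its matrix by Lemma 6.2(ii), where $v=\tau^{-1}\sqrt{m/\beta}\,(y,1)$. The total cost is $O(m\log n)$, and afterwards $\operatorname{Var}X(y)\le\beta\tau^2/m$. By Chebyshev's inequality, the set where $X(y)\le\ell(y)+\tau$ for all the new data has mass at least $1-\beta$. Restrict the new cloud to this set and restore its mean.
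3. Lower all the clouds by $\tau$, leave the clock unchanged, and regularize.

By convexity, the contracted cloud is supported in the old $\Pi+\tau$. The new data satisfy $b\ge\ell(y)$. If $j=B$, then $d_B(t)=\tau$. These facts and the lowering in Step 3 give (T4) for the new $\Pi$. Conditions (T1)–(T3) hold as well.

The family $\mathcal S_{r+1}$ is the closure of the repaired towers under selected moves. It is finite.

**Lemma 6.3** *Regularization always terminates, and all the charges are $O(n^{1-\eta/6}\log n)$.*

*Proof.* Consider a tower, possibly during a regularization, with charges $\chi_0,\dots,\chi_j$. Its history contains at most $m$ repairs and $mB\rho$ moves.

The quantity $\frac12\log\det(\sigma_i^2A_i)$ is nonnegative and never decreases. It increases by more than 2 at each regularization step initiated at level $i$. By (5) and (6), it is at most $\chi_i$. Hence these steps account for at most half of $\chi_i$.

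The rest of $\chi_i$ consists of:

- the charge inherited at creation, which is at most $\chi_{i-1}$, or at most 1 if $i=0$;
- $O(1)$ for each regularization step initiated at an earlier level since then, of which there are at most $\chi_0+\dots+\chi_{i-1}$;
- $O(m\log n)$, paid once at creation;
- $O(\log n)$ for each move and 1 for each repair.

Consequently, $\chi_i=O(\chi_0+\dots+\chi_{i-1}+m\rho\log n)$. Since $B$ is fixed, induction on $i$ gives the bound on the charges. It also bounds the number of regularization steps. □

*Proof of Theorem 6.1.* The cloud of level 0 is a lowered restriction of $\mathcal N(0,\sigma_0^2I)$. By (4) and Lemma 6.3, $\|g\|^2\le2\sigma_0^2\chi_0\le1$. The rest of (a) follows from (T3) and (T4).

For (b), follow the tower with mean $\ell$ through $B$ repairs, or through all the remaining repairs if there are fewer. Its mean is then $\ell^*=\ell-k\tau$ with $k\le B$. Let $p$ be its last density.

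With $p$-probability at least $1-\beta$, we have $X(y)\le b+\tau$ for all data of the game. For the data already received, this follows from (T4). If rounds remain, the tower has depth $B$, and (8) covers the at most $m^2$ later data.

Contract $p$ until it has level $B$, and draw $X$ from the result. Since $\ell^*(y)\le b$ for all data, the preceding probability bound still holds. Put $Y=X-2\tau$, which belongs to $\Omega^-$. The exponential moment bound follows from (3), since $\sigma_B^2=2500/d$.

The charge is at most $d$, and a ball of radius 5 in $\mathbb R^d$ has volume at most $(50\pi e/d)^{d/2}$. By (6) and Markov's inequality,

$$\Pr(\|X-\ell^*\|\le5)\le(e^{3/2}/10)^d\le2^{-d},\qquad\Pr(\|X-\ell^*\|>500)\le1/100.$$

By (T3), the constant terms of $X$ and $\ell^*$ differ by at most 2. Outside these two events we therefore have $4\le\|\zeta\|\le500$.

Finally, $X(u)\ge\ell^*(u)$ with probability at least $1/e$. In that case $Y(u)\ge\ell(u)-(B+2)\tau>\ell(u)-\delta$. Since $1/e-\beta-2^{-d}-1/100>1/4$, the proof is complete. □

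## 7 The deterministic lower bound

One game delays an algorithm for $m^2$ calls while $f$ decreases by a constant. We now join a number of games proportional to $T$.

**Theorem 7.1** *There is an absolute constant $T_0$ with the following property. For all $a\ge1$ and $\eta\in(0,1)$, there are $c_0>0$ and $n_0$ such that, whenever*

$$n\ge n_0,\qquad n^{-a}\le\delta\le1,\qquad T_0\le T\le e^{\sqrt n},$$

*no deterministic algorithm finds a $\delta$-stationary point of every problem in $\mathcal F(n,T)$ with at most $n^{2-\eta}T$ calls to a listing oracle of tolerance at most $c_0\delta$. This remains true if all the pieces are convex quadratics.*

*Proof.* Keep the parameters of Section 6 and set

$$M=10^5,\quad s=10^{16},\quad\lambda=\frac1{4s^2},\quad\theta=\frac1{2Ms},\quad T_0=s^2,\quad c_0=\frac1{2(B+3)}.$$

We construct the problem in $N=\lfloor2T/s^2\rfloor$ stages, numbered from 0, of $m^2$ queries each. For large $n$ we have $Nm^2>n^{2-\eta}T+1$. So we may assume that the algorithm makes exactly $Nm^2$ queries and that its output is the last one.

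Each query is answered using the pieces present at that time. Every new piece will exceed the minimum by at least $\tau>c_0\delta$ at all the earlier queries. The answers will therefore be correct for the final problem.

Call a piece $F$ *refuted* if, at each $x$ with $\|\nabla F(x)\|\le1$, some piece $F'$ satisfies one of these conditions:

- $F'(x)<F(x)$;
- $F'(x)\le F(x)+\delta$ and $\|\nabla F'(x)\|>1$.

A point at which a refuted piece is active is not $\delta$-stationary.

**Step 1. The centers.** For unit vectors $w_k$ to be chosen, let $z_0=0$, $z_{k+1}=z_k+sw_k$ and

$$q_k(x)=\tfrac12\|x-z_k\|^2-k(s^2/2-8),\qquad h_k(x)=\tfrac12\|x\|^2-q_k(x).$$

The functions $h_k$ are affine. In stage $k$ we use the coordinate $u=x-z_k$. To *add* $X=(\xi,c)$ means to add the piece $q_k(x)-X(u)$, whose gradient is $u-\xi$.

Every added $X$ will satisfy either $\|\xi\|\le s/2$ and $c\le1$, or $X(u)\le\|u\|^2/8-1$ for all $u$. In both cases the piece is bounded below by $\min q_k-s^2/2$, and also by $\min q_k+\frac38\|u\|^2-s^2$.

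We begin with the pieces $q_0$ and $F_\infty(x)=3+\|x\|^2/4$. The first lower bound shows that the final problem belongs to $\mathcal F(n,T)$. The piece $F_\infty$ is refuted by $q_0$.

By the second lower bound, there is a radius $R$, depending only on $N$, beyond which all other pieces exceed $F_\infty+1$. Queries outside $\mathbb B(0,R)$ are answered by $F_\infty$ alone and are ignored below. For any other query $y$, let $\varphi(y)$ be $\|y\|^2/2$ minus the minimum at $y$ of the current pieces other than $F_\infty$.

**Step 2. Distant queries.** This step prevents distant queries from obstructing later stages. Define

$$Q_k(x)=h_k(x)+\tfrac18\|x-z_k\|^2-1,\qquad\Gamma_k(x)=h_k(x)+\lambda\|x-z_k\|^2.$$

Let $\Psi_0=Q_0$. For $k\ge1$, let $\Psi_k$ be the greatest convex function below $Q_k$ such that $\Psi_k(y)\le\Psi_{k-1}(y)-2$ at all the queries of earlier stages.

At the start of stage $k$, add finitely many affine minorants of $\Psi_k-h_k$ whose maximum is at least $\Psi_k-h_k-1$ on $\mathbb B(0,R)$. Then

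$$\varphi(y)\ge\Psi_k(y)-1\quad\text{for each query } y\text{ of stage }k.\tag{9}$$

By (9) for the earlier stages, these new pieces exceed the minimum by at least 1 at all earlier queries.

Each of these minorants satisfies $X(u)\le\|u\|^2/8-1$, so $c\le-2\|\xi\|^2-1$. When $\|u-\xi\|\le1$, this gives $X(u)\le\|\xi\|-\|\xi\|^2-1<0$. Hence $q_k$ refutes the corresponding piece.

The function $\Psi_k$ is the convex envelope of a lower semicontinuous function with superlinear growth. Its values are therefore attained by finite convex combinations. Let $y$ be a query of a stage up to $k$. Since $Q_k$ is convex, $(y,\Psi_k(y))$ is a convex combination of points $(y',\Psi_{k-1}(y')-2)$, with $y'$ queried before stage $k$, and of a single point $(\tilde y,Q_k(\tilde y))$. We call all these points $y$ and $\tilde y$ the *test points of index $k$*.

**Step 3. The choice of directions.** For $k<k'\le N$, put $j=k'-k$ and $D=z_{k'}-z_k$. We require

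$$\big|\,\|D\|^2-s^2j\,\big|\le j,\qquad|\langle D,y-z_k\rangle|\le\theta\sqrt j\,\|y-z_k\|\tag{10}$$

for all test points $y$ of index $k$.

To see that this is possible, draw each $w_k$ uniformly from $\{\pm n^{-1/2}\}^n$ after the queries of stage $k$. Make all other choices by fixed rules, and abandon the construction if a condition fails.

The test points of index $k$ depend only on $w_0,\dots,w_{k-1}$, so they are independent of $D$. By the inequalities of Bernstein and Hoeffding, each condition in (10) fails with probability at most $2e^{-c_1n}$, where $c_1>0$ is absolute. There are $e^{O(\sqrt n)}$ conditions, so some choice of directions satisfies all of them.

For a test point $y$ of index $k$, put $u=y-z_k$. By (10),

$$h_{k'}(y)-h_k(y)=\langle D,u\rangle-\tfrac12\|D\|^2+j(s^2/2-8)\le\theta\sqrt j\,\|u\|-7.5j.$$

Both $\theta\sqrt j\,\|u\|$ and $\lambda\|u-D\|^2$ are at most $\|u\|^2/16+j$. Therefore,

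$$\Gamma_{k'}(y)+2+2(k'-k)\le Q_k(y).$$

Fix $k'$. By induction on $k<k'$, the convexity of $\Gamma_{k'}$ and the convex combinations of Step 2 give

$$\Gamma_{k'}(y)+2+2(k'-k)\le\Psi_k(y)$$

for all queries $y$ of stages up to $k$. In particular, $\Gamma_k-1$ satisfies the constraints that define $\Psi_k$, so $\Psi_k\ge\Gamma_k-1$.

In stage $k$, write $b=\varphi(y)-h_k(y)$ for a query $y=z_k+u$. Using (9), we obtain

$$b\ge\lambda\|u\|^2+3\ \text{ if } y\text{ belongs to an earlier stage},\qquad b\ge\lambda\|u\|^2-2\ \text{ if } y\text{ belongs to stage }k.\tag{11}$$

**Step 4. The game of stage $k$.** Let $\Omega$ consist of the functions $(\xi,c)$ such that $|c|\le1$, $\|\xi\|\le\sqrt n$, and $|\langle\xi,u\rangle|\le\theta\|u\|$ at all queries of earlier stages. There are $e^{O(\sqrt n)}$ such queries and $\sigma_0^2=O((\log n)^B/n)$. Hence $\Omega$ has probability at least $1/2$ under $\mathcal N(0,\sigma_0^2I)$.

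By (11), every $X\in\Omega^-$ satisfies $X(u)\le b-1$ at the queries of earlier stages. The same holds at the queries of stage $k$ with $\|u\|>n$.

Play the game of Section 6. In each round, add the announced functions and answer the next $m$ queries. Those with $\|u\|\le n$ supply the data $(u,b)$. The zero function corresponds to $q_k$, which is already present. By Theorem 6.1(a) and the preceding paragraph, all the new pieces have the required margin at earlier queries.

**Step 5. The end of stage $k$.** Let $\ell=(g,c)$ be an announced function and let $\bar u\in\mathbb B(g,1)$. By Theorem 6.1(b) and a union bound, some $Y=(g+\zeta,c')\in\Omega^-$ satisfies (2) at $\bar u$ and also

$$|\langle\zeta,w_k\rangle|\le\theta,\qquad|\langle\zeta,u\rangle|\le\theta\|u\|\ \text{ at all queries so far.}$$

The inequality $Y>\ell-\delta$ persists near $\bar u$. By compactness, finitely many such $Y$ serve all the points of $\mathbb B(g,1)$, and we add them. They have the required margin, and their pieces have gradient norm at least $\|\zeta\|-1\ge3$ on that ball. Thus the pieces of all the announced functions, including $q_k$, are refuted.

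For each such $Y$, add also $Y'=(M\zeta+2w_k,-4)$. By (10) and (11), at every query so far,

$$Y'(u)\le(M+2)\theta\|u\|-4\le\lambda\|u\|^2-3\le b-1.$$

If $\|u-g-\zeta\|\le1$, then $\|u\|\le502$ and $\langle\zeta,u\rangle\ge\|\zeta\|(\|\zeta\|-2)\ge8$. Hence

$$Y'(u)\ge8M-1008>501\cdot502+1\ge Y(u),$$

and the piece of $Y$ is refuted.

Finally, add the piece $q_{k+1}=q_k-(s\langle w_k,u\rangle-8)$. By (11) for the index $k+1$, it has margin at least 3 at every query so far. If $\|u-M\zeta-2w_k\|\le1$, then $\langle w_k,u\rangle\ge1-M\theta\ge1/2$. Therefore,

$$s\langle w_k,u\rangle-8>3\cdot10^{15}>Y'(u),$$

and the piece of $Y'$ is refuted.

After the last stage, every piece except $q_N$ is refuted, and $q_N$ is active at no query. So no query is $\delta$-stationary. In particular, the output is not. □

**Remark.** Letting $\eta$ decrease slowly with $n$ gives the bound $n^{2-o(1)}T$ for every listing tolerance $o(\delta)$. This includes the gradient oracle.

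## 8 Conclusions

The weak and strong stationarity conditions of LOVO have different deterministic costs. The weak one needs $O(T)$ gradient calls. When $n^{-a}\le\delta\le1/(4n)$ and $T_0\le T\le e^{\sqrt n}$, the strong one needs $n^{2-o(1)}T$ calls. Coordinate Search attains this up to the factor $n^{o(1)}$ without derivatives. In the same range, randomization brings the cost back to $O(T)$.

The lower bounds concern unconstrained problems accessed through oracles. The hard problems have very many pieces, and the constants in Theorem 7.1 are far from practical values. Methods that exploit an explicit description of the pieces are not covered.

It remains open whether the factor $n^{o(1)}$ can be removed when $\delta$ is of order $1/n$, and what deterministic methods can do with listing tolerances between $c_0\delta$ and $\delta$. We also have not shown that the two randomized lower bounds, one linear in $T$ and one exponential in $n\delta$, hold as a product.
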